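\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfq}{{\boldsymbol q}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\fa}{{\mathfrak a}}
\newcommand{\fn}{{\mathfrak n}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title{The Hybrid $k$-Deck Problem with Nearly Asymmetric Traces: A Quadratic Lower Bound for Long Sequences}
\author{Claude}
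\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hybrid $k$-deck problem when the long trace is not perfectly asymmetric. Gabrys and Milenkovic proved that a binary sequence of any length $n$ is determined by its $(t+1)$-deck and one trace obtained by deleting $t$ zeros. We show that if just one of the $t$ deleted symbols is a one, then no bound $k=o(t^2)$ holds for all lengths. For every $t\geq 2$ and all $n\geq n_0(t)$, there are two distinct sequences of length $n$ that have the same $k$-deck, with $k=\max\{t,\lfloor t/8\rfloor^2\}$, and that become equal after $t-1$ zeros and a single one are deleted from each. To our knowledge, the best lower bound available before was $\exp(\Omega(\sqrt{\log t}))$, even for arbitrary deletions. We then turn to multiple traces, and show that for fixed $k$ and $t\geq 8\lceil\sqrt k\rceil$, two distinct sequences with the same $k$-deck may share $\Omega(n^{t-8\lceil\sqrt k\rceil})$ traces of this type. The proofs use scaling limits in a free nilpotent group and give no explicit estimate of $n_0(t)$.
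\end{abstract}

\section{Introduction}

Listing all subsequences of length $k$ of a sequence $\bfx$, each with its multiplicity, produces the $k$-deck of $\bfx$. Kalashnik~\cite{Kal} asked how large $k$ must be for the deck to identify every binary sequence of length $n$. Manvel et al.~\cite{Man} gave a logarithmic lower bound, which Dud\'ik and Schulman~\cite{DS} raised to $\exp(\Omega(\sqrt{\log n}))$. Upper bounds of order $\sqrt{n\log n}$ and $\sqrt n$ were proved in~\cite{Scott} and~\cite{KR}, respectively. Restricted classes of sequences were recently treated in~\cite{Angal}.

Gabrys and Milenkovic~\cite{GM} proposed a hybrid version of the question as a model of nanopore sequencing, where a few long reads come with many short ones. Besides the $k$-deck, the decoder receives a trace of length $n-t$. Since the long reads mostly lose purines, which are represented by zeros, this trace is assumed to be \emph{asymmetric}: all $t$ deleted symbols are zeros. They showed that $k=t+1$ then suffices for every $n$, and that $k$ must grow at least logarithmically with $t$. Deleting all zeros from the sequences of~\cite{DS} improves the lower bound to $\exp(\Omega(\sqrt{\log t}))$. We know of no better lower bound in the literature, even when the $t$ deletions are arbitrary.

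A channel that mostly deletes zeros will occasionally delete a one, so it is natural to ask whether the bound $t+1$ extends to such traces, perhaps with a larger constant. There is some evidence that it should. Decks of order $O(t)$ separate sequences that differ by $t$ substitutions~\cite{KR,Scott}. By a lemma of Sima and Bruck~\cite{SB1,SB2}, they also separate sequences that are $t$ arbitrary deletions apart, provided that the ones in both sequences are spaced at least a suitable multiple of $t$ apart. These two results only use the power sums of the positions of the ones. It follows from the work of Grigorescu, Sudan and Zhu~\cite{GSZ} that, without the spacing condition, no bounded number of power sums is enough, even at edit distance four. This does not decide the matter for decks, since a $k$-deck consists of exponentially many counts, and the power sums account for only $k$ linear combinations of them.

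We show that the linear bound fails under the smallest possible departure from asymmetry. If $t-1$ zeros and a single one are deleted, and $n$ is large in terms of $t$, then reconstruction requires
\[
k>\lfloor t/8\rfloor^2 .
\]
Thus a $k$-deck corrects the deletion of any $k-1$ zeros, but for long sequences it does not always correct $8\lceil\sqrt k\rceil$ deletions of which only one is the deletion of a one. Our results do not change the bounds for perfectly asymmetric traces. We do not estimate the lengths at which the lower bound sets in, and we do not prove a matching upper bound.

The remainder of the paper has two parts. Section~\ref{sec:single} treats a single trace. There we reduce the construction of confusable sequences to a positivity question in a nilpotent Lie group, obtain the bound $k>t$, and then pass to the quadratic bound by working on two different scales. Section~\ref{sec:multi} treats multiple traces and compares the number of traces needed with and without a deleted one.

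\section{Problem Statement and Single Trace Lower Bounds}\label{sec:single}

A subsequence of $\bfx\in\{0,1\}^n$ is an \emph{asymmetric $t$-trace} if it is obtained by deleting $t$ zeros. It is a \emph{nearly asymmetric $t$-trace} if it is obtained by deleting $t-1$ zeros and a single one. Let $f(n,t)$ be the least $k$ such that no two distinct sequences in $\{0,1\}^n$ have both the same $k$-deck and a common asymmetric $t$-trace. Define $f_1(n,t)$ in the same way for nearly asymmetric $t$-traces. By~\cite[Theorem~2]{GM},
\begin{equation}\label{eq:GM}
f(n,t)\leq t+1\qquad\text{for } 1\leq t<n .
\end{equation}

We call two distinct sequences of equal length a \emph{$(k,t)$-pair} if they have the same $j$-deck for all $j\leq k$ and a common nearly asymmetric $t$-trace. Appending a common suffix preserves this property, and appending a zero also turns a $(k,t)$-pair into a $(k,t+1)$-pair. Hence a single $(k,t)$-pair shows that $f_1(n,t')>k$ for each $t'\geq t$ and all sufficiently large $n$.

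\begin{example}
Let $\bfx=1001110$ and $\bfy=0111001$. In both sequences, the subsequences $000,001,010,\ldots,111$ occur $1,3,6,6,3,6,6,4$ times, respectively. Deleting the first two symbols of $\bfx$, or the last two symbols of $\bfy$, leaves $01110$. So $\bfx,\bfy$ is a $(3,2)$-pair and $f_1(7,2)\geq4$, whereas $f(7,2)\leq3$.
\end{example}

To handle general $t$, we encode decks by the Magnus expansion; see~\cite{Reu} for the standard facts in this paragraph. Fix $k\geq1$. All constants below may depend on $k$. Let $\cA$ be the algebra of real polynomials in noncommuting variables $A,B$, with all monomials of degree greater than $k$ set to zero. The sum of the absolute values of the coefficients is a submultiplicative norm $\|\cdot\|$ on $\cA$. Let $\fg=\fg_1\oplus\cdots\oplus\fg_k$ be the Lie algebra generated by $A$ and $B$, graded by degree. The \emph{linear part} of an element is its component of degree one. The set $G=\exp\fg$ is a group, closed in $\cA$, and $\exp:\fg\to G$ is a polynomial map with a polynomial inverse. The subgroups $G_j=\exp(\fg_j\oplus\cdots\oplus\fg_k)$ are normal, $G_{k+1}=\{1\}$, and $G_j/G_{j+1}$ is central in $G/G_{j+1}$. We write $\Ad_gZ=gZg^{-1}$ and $(\ad R)Z=[R,Z]$, so that $\Ad_{e^R}=e^{\ad R}$. If $\fn$ is an ideal of $\fg$, then
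\begin{equation}\label{eq:ideal}
e^{R+E}e^{-R}\in\exp\fn\qquad (R\in\fg,\ E\in\fn).
\end{equation}
Substituting any two elements of $\fg$ for $A$ and $B$ defines an endomorphism of $\cA$ that maps $\fg$ into $\fg$ and $G$ into $G$. The substitution $A\mapsto\lambda A$, $B\mapsto\lambda B$ is denoted by $\delta_\lambda$.

The \emph{signature} $\sigma(\bfx)\in G$ of a binary sequence is the product obtained by replacing each zero by $e^A$ and each one by $e^B$. The products of at most $k$ factors $e^A-1$ and $e^B-1$ form a basis of $\cA$. In this basis, the coordinates of $\sigma(\bfx)$ are the multiplicities of the subsequences of $\bfx$ of length at most $k$. Hence $\sigma(\bfx)=\sigma(\bfy)$ exactly when $\bfx$ and $\bfy$ have the same $j$-deck for all $j\leq k$. Let $\Gamma^+$ be the monoid of all signatures, and let $\Gamma$ be the group that it generates. Elements of $\Gamma$ have integer coordinates, so a bounded set contains only finitely many of them.

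It is easy to solve equations in $G$. The difficulty is to find solutions that are signatures of actual sequences. We begin with a classical fact~\cite{Mal,NT}.

\begin{claim}\label{cl:ore}
For every finite set $F\subseteq\Gamma$, there is an $\omega\in\Gamma^+$ with $\omega F\subseteq\Gamma^+$.
\end{claim}
\begin{IEEEproof}
Let $p,q\in\Gamma^+$. The $2^m$ products of $m$ factors $p$ or $q$ are signatures of sequences of length $O(m)$, and the number of such signatures is polynomial in $m$. So for large $m$, two different strings of factors have the same product. Cancelling their longest common suffix gives $p'p=q'q$, that is, $pq^{-1}=(p')^{-1}q'$, with $p',q'\in\Gamma^+$. It follows that $(\Gamma^+)^{-1}\Gamma^+$ is a group, and hence equals $\Gamma$. This proves the claim for $|F|=1$. If $\omega$ works for $F$ and $\omega'$ works for $\{\omega\gamma\}$, then $\omega'\omega$ works for $F\cup\{\gamma\}$.
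\end{IEEEproof}

Throughout, $N$ tends to infinity along the powers of two. A family $\gamma_N\in\Gamma$ \emph{tracks} $g\in G$ if $\delta_{1/N}(\gamma_N)\to g$. Tracking is compatible with products and inverses. Let $\Sigma$ be the set of all $g\in G$ such that every family tracking $g$ lies in $\Gamma^+$ for all large $N$. Let $\Pi_m$ be the set of products of at most $m$ factors of the form $e^{aA}$ or $e^{aB}$ with $1/m\leq a\leq m$, and let $\Pi=\bigcup_m\Pi_m$. Then $\Pi_m\Pi_{m'}\subseteq\Pi_{m+m'}$ and $\Gamma^+\subseteq\Pi$. Every element of $\Pi$ is tracked by signatures: replace each factor $e^{aA}$ or $e^{aB}$ by a run of $\lceil aN\rceil$ zeros or ones. Taking interiors in $G$, we define the open set
\[
\Omega=\bigcup_{m\geq1}\inter(\Pi_m\cap\Sigma).
\]
The coefficients of $A$ and $B$ are nonnegative on $\Pi$, and therefore positive on $\Omega$.

\begin{lemma}\label{lem:omega}
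The set $\Omega$ is nonempty, and $\Pi\,\Omega\,\Pi\subseteq\Omega$. In particular, $\Omega$ is closed under multiplication.
\end{lemma}
\begin{IEEEproof}
Let $p,q\in\Pi$ be tracked by $p_N,q_N\in\Gamma^+$, and let $g\in\Sigma$. If $\gamma_N$ tracks $pgq$, then $p_N^{-1}\gamma_Nq_N^{-1}$ tracks $g$, so $\gamma_N\in\Gamma^+$ for large $N$. Thus $\Pi\,\Sigma\,\Pi\subseteq\Sigma$. Since translations are homeomorphisms of $G$, we get $\Pi\,\Omega\,\Pi\subseteq\Omega$. For the same reason, the product of an element of $\inter\Pi_m$ and an element of $\Pi\cap\inter\Sigma$ lies in $\Omega$. It remains to find two such elements.

That some $\Pi_m$ has an interior point is a standard fact of control theory~\cite{Kre}, and we recall a proof. Iterated commutators of elements $e^{aA}$ and $e^{bB}$, with $a,b\in\mathbb R$, generate each $G_j/G_{j+1}$. Hence the images of the polynomial maps
\[
(a_1,b_1,\ldots,a_i,b_i)\mapsto \log\big(e^{a_1A}e^{b_1B}\cdots e^{a_iA}e^{b_iB}\big),
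\]
for $i\geq 1$, cover $\fg$. By Sard's theorem, one of these maps has a surjective differential somewhere. The minors of the differential are polynomials, so this also happens at a point with positive coordinates. The map is open near that point, and so $\inter\Pi_m\neq\emptyset$ for some $m$.

To find the second element, note that $\delta_2$ maps $\Gamma^+$ into itself, since it repeats every symbol twice. Let $\Gamma_j=\Gamma\cap G_j$. Taking the component of degree $j$ identifies $\Gamma_j/\Gamma_{j+1}$ with a group of integer vectors, on which $\delta_2$ acts as multiplication by $2^j$. Therefore $\Gamma_j=\delta_2(\Gamma_j)\Gamma_{j+1}F_j$ for a finite set $F_j$, and $\Gamma=\delta_2(\Gamma)F_k\cdots F_1$. So $\delta_2(\Gamma)$ has finitely many right cosets. Right multiplication by $e^A$ or $e^B$ permutes these cosets, and the inverse of such a permutation is one of its positive powers. Hence there is a constant $c$ such that every coset contains the signature of a sequence of length at most $c$. Using this $\log_2N$ times, we can write every $\gamma\in\Gamma$ as
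\begin{equation}\label{eq:digits}
\gamma=\delta_N(\gamma')\,\sigma(\bfu),\qquad \gamma'\in\Gamma,\quad |\bfu|\leq cN .
\end{equation}
Here $\delta_{1/N}(\sigma(\bfu))^{-1}$ belongs to $C=\{g\in G:\|g\|\leq e^c\}$.

Let $U$ be a bounded open neighborhood of $1$ in $G$, and apply Claim~\ref{cl:ore} to $F=\Gamma\cap UC$ to obtain $\omega$. Suppose that $\gamma\in\Gamma$ and $\delta_{1/N}(\gamma)\in\omega U$. Then in~\eqref{eq:digits} we have $\gamma'\in\Gamma\cap\omega UC=\omega F\subseteq\Gamma^+$, and so $\gamma\in\Gamma^+$. It follows that $\omega U\subseteq\Sigma$, and $\omega\in\Pi\cap\inter\Sigma$.
\end{IEEEproof}

We call $R\in\fg$ \emph{absorbing} if $e^{\theta R}\in\Omega$ for some $\theta>0$, and we denote the set of absorbing elements by $\cP$. The next lemma explains the name. Its proof is the induction along the central series that is customary for semigroups in nilpotent Lie groups~\cite{HHL}.

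\begin{lemma}\label{lem:absorb}
If $R\in\cP$ and $C\subseteq G$ is bounded, then $Ce^{\theta R}C\subseteq\Omega$ for all sufficiently large $\theta$.
\end{lemma}
\begin{IEEEproof}
Let $W=e^{\theta_0R}\in\Omega$ with $\theta_0>0$. The open sets $\Omega W^{-m}$, $m\geq1$, increase with $m$. Let $\cR$ be their union. We show by induction that $\cR G_j=G$ for $1\leq j\leq k+1$. This is clear for $j=1$. Suppose that $g=g'e^Z$ with $g'W^m\in\Omega$ and $e^Z\in G_j$. For a large integer $i$ we have $e^{Z/i}W\in\Omega$, and so
\[
g'W^m\,\big(e^{Z/i}W\big)^i\,W^{-m-i}\in\cR .
\]
Since $e^{Z/i}$ is central modulo $G_{j+1}$, this element is congruent to $g$ modulo $G_{j+1}$. The induction is complete, and $\cR=G$.

The closure of $C$ is compact, so $CW^m\subseteq\Omega$ for large $m$. The mirror image of the argument gives $W^mC\subseteq\Omega$ for large $m$. Finally, the set of $\theta>0$ with $e^{\theta R}\in\Omega$ is nonempty, open and closed under addition, so it contains all large $\theta$. The lemma follows by writing $e^{\theta R}=W^me^{(\theta-2m\theta_0)R}W^m$.
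\end{IEEEproof}

The set $\cP$ is open and is invariant under multiplication by positive scalars. By Lemma~\ref{lem:absorb}, it is also invariant under every $\Ad_g$. For any $a,b>0$, it contains an element with linear part $aA+bB$. To see this, multiply an element of $\Omega$ by a suitable $e^{a'A}e^{b'B}$ with $a',b'>0$, take the logarithm, and rescale.

The following claim uses the degree-by-degree argument that expresses the Campbell--Hausdorff series as a sum of conjugates of its two arguments (cf.~\cite{KV}).

\begin{claim}\label{cl:complete}
If $V\in\fg$ has linear part $aA+B$ with $a\geq0$, then $V+\Ad_hA\in\cP$ for some $h\in G$.
\end{claim}
\begin{IEEEproof}
Choose $R\in\cP$ with linear part $(a+1)A+B$, and start with $g=g'=1$. Suppose that $R-\Ad_gV-\Ad_{g'}A$ has no terms of degree less than $j$, where $2\leq j\leq k$. Since $\fg_j=[\fg_{j-1},\fg_1]$, its component of degree $j$ equals $[Z,aA+B]+[Z',A]$ for some $Z,Z'\in\fg_{j-1}$. Replacing $g,g'$ by $e^Zg,e^{Z'}g'$ removes this component and leaves the lower degrees unchanged. Eventually $R=\Ad_gV+\Ad_{g'}A$, and we take $h=g^{-1}g'$.
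\end{IEEEproof}

We now return to sequences. Write $g\prec g'$ if $g^{-1}g'\in\Omega$. A \emph{scheme of size $\ell$} consists of points $g_1,\ldots,g_\ell\in G$ with
\[
1=g_0\prec g_1\prec\cdots\prec g_\ell
\]
and real weights $w_1,\ldots,w_\ell$. Its \emph{value} is
\[
V=B+\sum_{i=1}^{\ell}w_i\Ad_{g_i}A .
\]
A \emph{unit scheme} is a scheme with all $w_i\in\{1,-1\}$. The term $B$ will correspond to the deleted one, and the other terms to the deleted zeros. The pairs in the next lemma have the shape $\bfp\bfv\bfq$, $\bfq\bfv\bfp$, which is familiar from the semigroup laws of~\cite{Mal,NT}. Here, however, $\bfp$ and $\bfq$ do not even have the same $1$-deck, and it is the choice of $\bfv$ that makes the decks agree.

\begin{lemma}\label{lem:realize}
If a unit scheme of size $\ell\geq1$ has an absorbing value, then there is a $(k,\ell+1)$-pair.
\end{lemma}
\begin{IEEEproof}
Choose sequences $\bfu_1,\ldots,\bfu_\ell$, depending on $N$, such that $\sigma(\bfu_i)$ tracks $g_{i-1}^{-1}g_i$. Let $\bfu=\bfu_1\cdots\bfu_\ell$. Form $\bfp$ from $\bfu$ by inserting a one at the beginning and a zero after each $\bfu_i$ with $w_i=1$. Form $\bfq$ from $\bfu$ by inserting a zero after each $\bfu_i$ with $w_i=-1$.

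Put $g_{i,N}=\delta_{1/N}(\sigma(\bfu_1\cdots\bfu_i))$ and $A_i=\Ad_{g_{i,N}}A$. Then $g_{i,N}\to g_i$, and with the products taken in increasing order of $i$,
\begin{align*}
\delta_{1/N}(\sigma(\bfp))&=e^{B/N}\Big(\prod_{w_i=1}e^{A_i/N}\Big)g_{\ell,N},\\
\delta_{1/N}(\sigma(\bfq))&=\Big(\prod_{w_i=-1}e^{A_i/N}\Big)g_{\ell,N}.
\end{align*}
Hence $\sigma(\bfq)$ tracks $g_\ell$, and $\rho=\sigma(\bfp)\sigma(\bfq)^{-1}$ satisfies
\[
\delta_{1/N}(\rho)=\exp\big((V+o(1))/N\big),
\]
where $V$ is the value of the scheme. By Lemma~\ref{lem:absorb}, there is a positive integer $m$ with $g_\ell^{-1}e^{mV}\in\Omega\subseteq\Sigma$. This element is tracked by $\sigma(\bfq)^{-1}\rho^{mN}\in\Gamma$. So for large $N$, there is a binary sequence $\bfv$ with $\sigma(\bfv)=\sigma(\bfq)^{-1}\rho^{mN}$. We obtain the exact identity
\[
\sigma(\bfp\bfv\bfq)=\rho^{mN+1}\sigma(\bfq)=\rho^{mN}\sigma(\bfp)=\sigma(\bfq\bfv\bfp).
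\]
Deleting the $\ell$ inserted zeros and the inserted one from either $\bfp\bfv\bfq$ or $\bfq\bfv\bfp$ leaves $\bfu\bfv\bfu$. Since $g_1\in\Omega$, the sequence $\bfu_1$ contains a zero when $N$ is large. The first zero of $\bfp$ then comes one position later than the first zero of $\bfq$, so $\bfp\bfv\bfq\neq\bfq\bfv\bfp$.
\end{IEEEproof}

Equality of decks has now been replaced by the open condition $V\in\cP$, and it remains to meet this condition with small schemes. Applying Claim~\ref{cl:complete} to $V=B$, we fix $h\in G$ and put
\begin{equation}\label{eq:XY}
Y=\Ad_hA,\qquad X=B+Y\in\cP .
\end{equation}
Let $\fa_j$ be the span of the Lie monomials in which $A$ occurs at least $j$ times. It is an ideal of $\fg$, and $[\fa_j,\fa_1]\subseteq\fa_{j+1}$.

\begin{lemma}\label{lem:rows}
For every $r\geq0$, there is a scheme of size $r$, with all weights equal to $1$, whose value lies in $\cP+\fa_{r+1}$.
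\end{lemma}
\begin{IEEEproof}
For $r=0$, the value is $B=X-Y\in\cP+\fa_1$. Suppose that such a scheme of size $r$ has value $V=R+E$, with $R\in\cP$ and $E\in\fa_{r+1}$. The linear part of $V$ is $rA+B$. By Claim~\ref{cl:complete}, there is an $h'$ with $R'=V+\Ad_{h'}A\in\cP$. Add the point $g_{r+1}=e^{\theta R}h'$ with weight $1$. By Lemma~\ref{lem:absorb}, we can choose $\theta$ so that $g_r\prec g_{r+1}$.

By~\eqref{eq:ideal}, $e^{\theta R}=ze^{\theta V}$ with $z\in\exp\fa_{r+1}$, and $\Ad_z$ acts as the identity on $\fa_1/\fa_{r+2}$. Since $e^{\theta V}$ commutes with $V$, the new value is congruent modulo $\fa_{r+2}$ to
\[
V+\Ad_{e^{\theta V}}\Ad_{h'}A=\Ad_{e^{\theta V}}R' ,
\]
which is absorbing.
\end{IEEEproof}

This already shows that $t+1$, which is an upper bound in~\eqref{eq:GM}, becomes a lower bound for long sequences once a one is deleted.

\begin{theorem}\label{th:linear}
For fixed $t\geq2$ and all sufficiently large $n$, we have $f_1(n,t)\geq t+1$. Moreover, there are $\Omega(n)$ sequences of length $n$ that all have the same $t$-deck and all share one nearly asymmetric $t$-trace.
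\end{theorem}
\begin{IEEEproof}
Take $k=t$. A Lie monomial of degree at least two in $A$ alone vanishes, so $\fa_k=0$. Lemma~\ref{lem:rows} with $r=t-1$ and Lemma~\ref{lem:realize} give a $(t,t)$-pair $\bfp\bfv\bfq$, $\bfq\bfv\bfp$. All weights equal $1$, so $\bfq$ is a nearly asymmetric $t$-trace of $\bfp$. The sequences
\[
(\bfq\bfv)^i\,\bfp\,(\bfv\bfq)^{L-i},\qquad 0\leq i\leq L,
\]
therefore share the trace $(\bfq\bfv)^L\bfq$. They have the same signature, since each is obtained from the previous one by replacing a substring $\bfp\bfv\bfq$ by $\bfq\bfv\bfp$. They are distinct, because $\bfp$ and $\bfq$ have their first zeros in different positions. Take $L$ as large as the length $n$ permits, and pad with a common suffix.
\end{IEEEproof}

In Lemma~\ref{lem:rows}, each additional point gains one occurrence of $A$, and hence one degree. We will show that after an initial cost of $s$ points, each occurrence of $A$ is worth $s$ degrees. The idea is to stretch a scheme along the absorbing direction $X$. Errors that stay bounded during the stretching are then harmless, by Lemma~\ref{lem:absorb}.

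We call a family of endomorphisms $\varphi=\varphi_\Lambda$, $\Lambda\geq1$, a \emph{stretching} if
\[
\varphi(B)=\Lambda X
\]
and $\varphi(A)$ stays in a bounded subset of $\fg$.

\begin{lemma}\label{lem:stretch}
(a) Let $\varphi$ be a stretching, let $D\subseteq\Omega$ be compact, and let $C\subseteq G$ be bounded. Then $C\varphi(D)C\subseteq\Omega$ for all large $\Lambda$.

(b) For each $R\in\cP$ there is an $\eta>0$, depending only on $R$, with the following property. Let $\varphi$ be a stretching whose restriction to an ideal $\fn$ of $\fg$ has operator norm bounded independently of $\Lambda$, and let $E\in\fn$. Then, for all large $\Lambda$,
\[
\varphi(R+E+\Delta)\in\cP\quad\text{for all }\Delta\in\fg\text{ with }\|\Delta\|\leq\eta .
\]
\end{lemma}
\begin{IEEEproof}
(a) By compactness, $D\subseteq\Pi_m$ for some $m$. The coefficient of $B$ is positive on $D$, so each element of $D$ has the form
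\[
e^{a_0A}e^{b_1B}e^{a_1A}\cdots e^{b_jB}e^{a_jA},
\]
with $j\geq1$, $0\leq a_i\leq m^2$ and $b_i\geq1/m$. Hence each element of $C\varphi(D)C$ is a product of factors $c\,e^{\Lambda b_iX}c'$, where $c,c'$ lie in a bounded subset of $G$ that does not depend on $\Lambda$. For large $\Lambda$, all such factors lie in $\Omega$ by Lemma~\ref{lem:absorb}.

(b) Choose $\theta>0$ and $\eta>0$ such that the compact set $D=\{e^{\theta(R+\Delta)}:\Delta\in\fg,\ \|\Delta\|\leq\eta\}$ lies in $\Omega$. By~\eqref{eq:ideal},
\[
e^{\theta(R+E+\Delta)}=e^{Z_\Delta}\,e^{\theta(R+\Delta)},
\]
where $Z_\Delta$ ranges over a bounded subset of $\fn$. The elements $\varphi(e^{Z_\Delta})=e^{\varphi(Z_\Delta)}$ are bounded uniformly in $\Lambda$ and $\Delta$. Applying $\varphi$ and using part (a), we get $e^{\theta\varphi(R+E+\Delta)}\in\Omega$ for all large $\Lambda$.
\end{IEEEproof}

By Lemma~\ref{lem:absorb}, we may fix $\tau>1$ such that
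\begin{equation}\label{eq:tau}
e^{\theta X}h\in\Omega\ \text{ and }\ h^{-1}e^{\theta X}h\in\Omega\quad\text{for all }\theta\geq\tau-1 .
\end{equation}
Put $Y(\theta)=e^{\theta\ad X}Y$. A point $ge^{\theta X}h$ of weight $w$ contributes $w\Ad_gY(\theta)$ to the value of a scheme.

\begin{lemma}\label{lem:twoscale}
Let $s\geq1$ and $r\geq0$ be integers with $k\leq s(r+1)$. Then there is a scheme of size $s+r$, with real weights, whose value is absorbing.
\end{lemma}
\begin{IEEEproof}
Let $g_1,\ldots,g_r$ be the scheme of Lemma~\ref{lem:rows}, with value $R+E$, where $R\in\cP$ and $E\in\fa_{r+1}$. Let $\eta$ be the constant for $R$ in Lemma~\ref{lem:stretch}(b). Fix $\mu>\|(\tau\ad B)^sA\|/\eta$, and consider the stretching
\[
\varphi(A)=\mu\Lambda^{1-s}Y,\qquad\varphi(B)=\Lambda X .
\]
A Lie monomial with $i\geq r+1$ letters $A$ and $j\leq k-i$ letters $B$ is mapped to a fixed element times $\Lambda^{j-(s-1)i}$, and
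\[
j-(s-1)i\leq k-si\leq0 .
\]
Hence $\varphi$ is bounded on $\fa_{r+1}$ independently of $\Lambda$.

The new scheme consists of the following points, in this order:
\begin{align*}
e^{j\tau X}h\quad&\text{with weight }(-1)^{j+1}\tbinom sj, &&1\leq j\leq s,\\
\varphi(g_i)h\quad&\text{with weight }\mu\Lambda^{-s}, &&1\leq i\leq r .
\end{align*}
The first $s$ relations $\prec$ hold by~\eqref{eq:tau}. The others require that $h^{-1}e^{-s\tau X}\varphi(g_1)h$ and $h^{-1}\varphi(g_{i-1}^{-1}g_i)h$, $2\leq i\leq r$, lie in $\Omega$. This holds for large $\Lambda$ by Lemma~\ref{lem:stretch}(a).

Since $B=X-Y(0)$, the term $B$ and the first $s$ points add up to $X$ minus a finite difference of order $s$. So the value of the new scheme is
\begin{align*}
&X-\big(1-e^{\tau\ad X}\big)^sY+\mu\Lambda^{-s}\sum_{i=1}^r\Ad_{\varphi(g_i)}Y\\
&\qquad=\Lambda^{-1}\varphi\Big(B+\sum_{i=1}^r\Ad_{g_i}A+\Delta\Big)\\
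&\qquad=\Lambda^{-1}\varphi(R+E+\Delta),
\end{align*}
where
\[
\Delta=-\mu^{-1}\Lambda^s\big(1-e^{(\tau/\Lambda)\ad B}\big)^sA .
\]
As $\Lambda\to\infty$, we have $\Delta\to-\mu^{-1}(-\tau\ad B)^sA$, and this limit has norm less than $\eta$. By Lemma~\ref{lem:stretch}(b), the value is absorbing for large $\Lambda$.
\end{IEEEproof}

Some weights in Lemma~\ref{lem:twoscale} are large and others are tiny, while an actual zero has weight $\pm1$. A second stretching lets four zeros imitate any real weight, by encoding the weight in their spacing.

\begin{lemma}\label{lem:unit}
If a scheme of size $\ell$ has an absorbing value, then so does some unit scheme of size $4\ell+3$.
\end{lemma}
\begin{IEEEproof}
Let the given scheme have points $g_i$, weights $w_i$ and value $R\in\cP$. Put $g_0=1$ and $w_0=0$, and let
\[
Q=2\tau^2\sum_{i=0}^{\ell}\Ad_{g_i}[B,A].
\]
Let $\eta$ be the constant for $R$ in Lemma~\ref{lem:stretch}(b). Fix $\mu>\|Q\|/\eta$, and consider the stretching
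\[
\varphi(A)=\mu[X,Y],\qquad\varphi(B)=\Lambda X .
\]
For $i=0,\ldots,\ell$, let $\theta_i=3\tau-\mu w_i/\Lambda$, and take the four points
\[
\varphi(g_i)\,e^{\theta X}h,\qquad\theta=0,\ \tau,\ 2\tau,\ \theta_i,
\]
with weights $-1,1,1,-1$, respectively. Omit the very first point, for which $i=0$ and $\theta=0$. This leaves $4\ell+3$ points.

Let $\Lambda$ be large enough that $|\theta_i-3\tau|\leq1$ for all $i$. The relation $1\prec e^{\tau X}h$ and the relations within each group of points follow from~\eqref{eq:tau}. Between consecutive groups we need
\[
h^{-1}e^{-\theta_{i-1}X}\varphi(g_{i-1}^{-1}g_i)\,h\in\Omega,
\]
which holds for large $\Lambda$ by Lemma~\ref{lem:stretch}(a). So the points form a unit scheme. The contribution $-Y$ of the omitted point is supplied by $B=X-Y$. Hence the value of the scheme is
\[
V=X+\sum_{i=0}^{\ell}\Ad_{\varphi(g_i)}J_i,
\]
where $J_i=-Y(0)+Y(\tau)+Y(2\tau)-Y(\theta_i)$.

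The derivative of $Y(\theta)$ is $e^{\theta\ad X}[X,Y]$. It follows that $Y(\theta)-Y(0)=\mu^{-1}\varphi(I(\theta))$, where
\begin{align*}
I(\theta)&=\int_0^\theta e^{(\xi/\Lambda)\ad B}A\,d\xi\\
&=\theta A+\frac{\theta^2}{2\Lambda}[B,A]+O(\Lambda^{-2})
\end{align*}
for bounded $\theta$. The four coefficients in $J_i$ sum to zero, and
\begin{align*}
\tau+2\tau-\theta_i&=\mu w_i/\Lambda,\\
\tau^2+(2\tau)^2-\theta_i^2&=-4\tau^2+O(\Lambda^{-1}).
\end{align*}
Therefore
\begin{align*}
J_i&=\mu^{-1}\varphi\big(I(\tau)+I(2\tau)-I(\theta_i)\big)\\
&=\Lambda^{-1}\varphi\Big(w_iA-\frac{2\tau^2}{\mu}[B,A]+O(\Lambda^{-1})\Big),
\end{align*}
with error terms in $\fg$. Summing over $i$ gives $V=\Lambda^{-1}\varphi(R+\Delta)$ with $\Delta=-Q/\mu+O(\Lambda^{-1})$. For large $\Lambda$ we have $\|\Delta\|\leq\eta$, and Lemma~\ref{lem:stretch}(b) with $\fn=0$ shows that $V\in\cP$.
\end{IEEEproof}

We can now prove the main result.

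\begin{theorem}\label{th:main}
For every positive integer $s$, there are two distinct binary sequences of equal length that have the same $s^2$-deck and become equal after $8s-1$ zeros and a single one are deleted from each.
\end{theorem}
\begin{IEEEproof}
Take $k=s^2$ and $r=s-1$. Lemma~\ref{lem:twoscale} gives a scheme of size $2s-1$ with an absorbing value. Fix this scheme. Lemma~\ref{lem:unit} gives a unit scheme of size $4(2s-1)+3=8s-1$ with an absorbing value. Fix that scheme in turn. Lemma~\ref{lem:realize} gives an $(s^2,8s)$-pair.
\end{IEEEproof}

Put $\kappa(t)=\max\{t,\lfloor t/8\rfloor^2\}$. The proofs of Theorems~\ref{th:linear} and~\ref{th:main} provide a $(\kappa(t),t)$-pair for every $t\geq2$. Together with~\eqref{eq:GM}, this gives the following separation.

\begin{corollary}\label{cor:summary}
For every $t\geq2$ there is an $n_0(t)$ such that, for all $n\geq n_0(t)$,
\[
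f(n,t)\leq t+1\quad\text{and}\quad f_1(n,t)>\max\{t,\lfloor t/8\rfloor^2\}.
\]
\end{corollary}

The quadratic term is the larger one for all $t\geq72$; we have not optimized the constant $8$. The lower bound applies in particular to traces with $t$ arbitrary deletions. It also applies to DNA sequences whose long trace loses only purines, as one sees by renaming $0$ and $1$ as the purines $\mathsf A$ and $\mathsf G$. In that model, a $(t+1)$-deck determines the pattern of purines and pyrimidines by~\eqref{eq:GM}, but recovering the bases of a long sequence requires $k>\kappa(t)$ in the worst case.

\section{The Multitrace Problem}\label{sec:multi}

Suppose now that the decoder receives $M$ distinct traces of length $n-t$ along with the $k$-deck. Levenshtein~\cite{Lev} showed that, for fixed $t$, $O(n^{t-1})$ distinct traces determine a sequence without any deck. We ask how far a $k$-deck can lower this exponent. For asymmetric traces, the gain is at least linear in $k$. This follows from~\eqref{eq:GM} and the run-length description of traces used in~\cite{GM}.

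\begin{claim}\label{cl:asym}
Let $1\leq k\leq t<n$. Two distinct sequences of length $n$ with the same $k$-deck have at most $n^{t-k}$ common asymmetric $t$-traces.
\end{claim}
\begin{IEEEproof}
The $k$-deck determines all smaller decks, so the two sequences have the same number of ones. Describe a sequence by the vector that lists the numbers of zeros before the first one, between consecutive ones, and after the last one. Deleting zeros amounts to decreasing entries of this vector. Let $\bfz$ correspond to the coordinatewise minimum of the two vectors, and let its length be $n-d$, so that $1\leq d<n$. Since $\bfz$ is a common asymmetric $d$-trace, \eqref{eq:GM} forces $d\geq k$. Every common asymmetric $t$-trace is obtained by deleting $t-d$ zeros from $\bfz$, which gives the bound.
\end{IEEEproof}

Let $f_1(n,t,M)$ be the least $k$ such that no two distinct sequences of length $n$ have both the same $k$-deck and $M$ distinct common nearly asymmetric $t$-traces. Following~\cite{GM}, we create many common traces with an alternating suffix.

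\begin{theorem}\label{th:multi}
Let $0\leq j\leq t-2$. There is an $n_1$, depending only on $t-j$, such that
\[
f_1(n,t,M)>\kappa(t-j)
\]
whenever $n\geq n_1$ and $1\leq M\leq\binom{\lfloor(n-n_1)/2\rfloor}{j}$.
\end{theorem}
\begin{IEEEproof}
Take a $(\kappa(t-j),t-j)$-pair, of length $n_1$ and with common trace $\bfz$. Append the alternating sequence $0101\cdots$ of length $n-n_1$ to both members. Their decks remain equal. The suffix has at least $\lfloor(n-n_1)/2\rfloor$ zeros, no two of which are in the same run. So deleting different sets of $j$ zeros from it produces different sequences. Each of these, preceded by $\bfz$, is a common nearly asymmetric $t$-trace.
\end{IEEEproof}

Taking $j=t-8\lceil\sqrt k\rceil$ gives the counterpart of Claim~\ref{cl:asym}.

\begin{corollary}
Fix $k\geq1$ and $t\geq8\lceil\sqrt k\rceil$. For all large $n$, there are two distinct sequences of length $n$ with the same $k$-deck and $\Omega\big(n^{t-8\lceil\sqrt k\rceil}\big)$ common nearly asymmetric $t$-traces.
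\end{corollary}

\begin{example}
Let $k=t=400$. By Claim~\ref{cl:asym}, the deck and any two distinct asymmetric traces determine the sequence. If every trace instead loses $399$ zeros and a single one, then $\Omega(n^{240})$ distinct traces are needed in the worst case as $n\to\infty$.
\end{example}

We leave open whether $\sup_nf_1(n,t)$ is finite for every $t$ and, if it is, whether it is $O(t^2)$. It would also be useful to know how short the sequences in Theorem~\ref{th:main} can be.

\end{document}
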